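# Sample Complexity of Probabilistic Grammars: A Short Proof without Covering Numbers

Claude

*Autonomous unpublished manuscript*

*Cohen and Smith (2012) bounded the number of samples needed for uniform convergence of the log-loss of a probabilistic grammar, with and without supervision. We give one short, self-contained proof of both bounds. Their assumptions make the square roots of the derivation probabilities summable, so the empirical distribution converges in a length-weighted $\ell_1$ norm. That norm controls every supervised and unsupervised loss at once. The proof yields the theorems as originally stated, together with a sharper rate in the sample size. We also shorten the accompanying NP-hardness proof.*

## 1. Introduction

A probabilistic grammar is usually fitted by minimizing its log-loss on a corpus. To trust the result, one needs the loss on the corpus to be close to the expected loss for all candidate parameters simultaneously. The main results of Cohen and Smith (2012, Theorems 2 and 3), first presented in Cohen and Smith (2010a), say how large a corpus guarantees this. They follow the work of Abe and Warmuth (1992) on probabilistic automata and of Dasgupta (1997) on Bayesian networks.

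The original proof has four stages. It truncates the loss, applies a uniform convergence theorem of Pollard (1984), bounds covering numbers by the pseudo-dimension (Haussler 1992), and transfers covers from derivations to strings by extending Dasgupta's hidden variable rule. We know of no other proof. Recent work on related questions concerns different settings, such as synthetic grammars of uniform depth (Parley, Cagnetta, and Wyart 2026) and probabilistic circuits over Boolean variables (Leland and Choi 2026).

We show that all four stages can be omitted, because of two observations. First, the assumptions on the data distribution $p$ imply that $\sum_z \sqrt{p(z)}$ converges geometrically in the length of the derivation $z$. Second, the loss of a string is at most the loss of the hidden derivation that produced it. What remains is a tail bound for a single random variable, which we prove directly.

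The probabilistic ideas behind that tail bound are classical. Summability of $\sqrt{p(z)}$ is the condition of Durst and Dudley (1980) and Borisov (1981) for a uniform central limit theorem on a countable set. A weighted form appears in Tameling, Sommerfeld, and Munk (2019, Lemma 2.6). The closest argument to ours is that of Berend and Kontorovich (2012, Theorem 3), who treat the unweighted $\ell_1$ distance. We bound the mean as they do, and handle the unbounded weights with the martingale method of Yurinskii (1974). Our contribution is to reduce the theorems about grammars to this elementary estimate.

Sections 2–4 set up the problem and prove the two observations. Section 5 proves the sample complexity bounds. Section 6, which is independent of the rest, treats hardness, and Section 7 discusses the scope of the argument. Theorems 2–4 carry the same numbers as in Cohen and Smith (2012).

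## 2. Empirical Risk Minimization

Let $z_1,\dots,z_n$ be independent draws from a distribution $p$ on a countable set, and let $\tilde p_n$ be their empirical distribution. For a class $\mathcal F$ of loss functions, put

$$R_n(\mathcal F)=\sup_{f\in\mathcal F}\bigl|\mathbb E_{\tilde p_n}[f]-\mathbb E_p[f]\bigr|.$$

A minimizer of the empirical risk over $\mathcal F$ has expected risk within $2R_n(\mathcal F)$ of the best in the class. The task is therefore to bound $R_n(\mathcal F)$ with high probability. All logarithms are natural.

## 3. Probabilistic Grammars

Fix a grammar $G$. Its parameters $\theta=(\theta_{k,i})$ form a collection of multinomials with $N$ events in total. A derivation $z$ uses event $(k,i)$ exactly $\psi_{k,i}(z)$ times, has length $|z|=\sum_{k,i}\psi_{k,i}(z)\ge1$, and determines a string $\mathrm{yield}(z)$. The grammar generates a derivation $z$ and a string $x$ with probabilities

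$$h_\theta(z)=\prod_{k,i}\theta_{k,i}^{\psi_{k,i}(z)},\qquad h_\theta(x)=\sum_{z:\ \mathrm{yield}(z)=x}h_\theta(z).$$

Let $\Lambda(k)$ be the number of derivations of length $k$, and set $\Lambda(y)=\Lambda(\lceil y\rceil)$ for real $y>0$.

### 3.1 Distributional Assumptions

The data come from a distribution $p$ on derivations, not necessarily of the form $h_\theta$. We assume that there are constants $L>0$ and $r,q\in(0,1)$ such that

$$p(z)\le Lr^{|z|}\ \text{ for all } z,\qquad \Lambda(k)^2r^k\le q^k\ \text{ for all } k\ge1. \tag{1}$$

These are two of the conditions defining the family $\mathcal P(\alpha,L,r,q,B,G)$ of Cohen and Smith (2012, Section 3.1). We do not need the others. Put

$$a=\tfrac14\log\tfrac1q,\qquad S=\sum_z e^{a|z|}\sqrt{p(z)},\qquad C=\frac{3\sqrt L}{a^2}.$$

**Proposition 1**
Under (1), we have $1\le S\le\sqrt L/a$.

**Proof**
We have $S\ge\sum_z p(z)=1$. Taking square roots in (1) gives $\sqrt{p(z)}\le\sqrt L\,r^{|z|/2}$ and $\Lambda(k)r^{k/2}\le e^{-2ak}$. Hence

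$$S\le\sqrt L\sum_{k\ge1}e^{ak}\Lambda(k)r^{k/2}\le\sqrt L\sum_{k\ge1}e^{-ak}\le\frac{\sqrt L}{a}.\qquad\blacksquare$$

## 4. Proper Approximations

Fix $s>1$, and let $n\ge2$ and $K_n=sN\log^3n$. Let $\Theta(\gamma)$ be the set of parameters with $\theta_{k,i}\ge\gamma$ for all $k,i$. The supervised and unsupervised loss classes are

$$\mathcal F_n=\{z\mapsto-\log h_\theta(z)\mid\theta\in\Theta(n^{-s})\},\qquad \mathcal F'_n=\{x\mapsto-\log h_\theta(x)\mid\theta\in\Theta(n^{-s})\}.$$

When every multinomial has at most two events, these are the proper approximations that Cohen and Smith (2012, Sections 4.1 and 5.3) construct for their theorems. We allow multinomials of any size.

An unsupervised sample is distributed as $\mathrm{yield}(z_1),\dots,\mathrm{yield}(z_n)$. We may therefore regard each $f\in\mathcal F'_n$ as the function $z\mapsto f(\mathrm{yield}(z))$, which changes neither its empirical risk nor its expected risk. From now on $\tilde p_n$ is the empirical distribution of the derivations, whether or not the learner sees them.

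For a real function $u$ on derivations, define the length-weighted norm

$$\|u\|=\sum_z|z|\,|u(z)|.$$

**Proposition 2**
For every sample, $R_n(\mathcal F_n\cup\mathcal F'_n)\le (s\log n)\,\|\tilde p_n-p\|$.

**Proof**
For $\theta\in\Theta(n^{-s})$ and any derivation $z$,

$$n^{-s|z|}\le h_\theta(z)\le h_\theta(\mathrm{yield}(z))\le1.$$

So every $f$ in either class satisfies $0\le f(z)\le s|z|\log n$. Apply this bound termwise in $\mathbb E_{\tilde p_n}[f]-\mathbb E_p[f]=\sum_zf(z)\,(\tilde p_n(z)-p(z))$. ■

## 5. Sample Complexity Bounds

The right side of Proposition 2 involves no parameters and is the same in both settings. It remains to show that it is small.

### 5.1 Convergence of the Empirical Distribution

**Lemma 1**
Assume (1), and let $1\le t\le n$. With probability at least $1-e^{-t}$, we have $\|\tilde p_n-p\|\le C\sqrt{t/n}$.

**Proof**
Write $\mathbf 1_z$ for the indicator function of $z$, and put

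$$V=an\,\|\tilde p_n-p\|=a\,\Bigl\|\sum_{j=1}^n\mathbf 1_{z_j}-np\Bigr\|.$$

*The mean.* The count $n\tilde p_n(z)$ is binomial, with mean $np(z)$ and variance at most $np(z)$. Therefore

$$\mathbb EV\le\sum_za|z|\sqrt{np(z)}\le S\sqrt n. \tag{2}$$

*The deviation from the mean.* Let $\mathbb E_j$ denote expectation given $z_1,\dots,z_j$, and let $d_j=\mathbb E_jV-\mathbb E_{j-1}V$. Then $V-\mathbb EV=\sum_jd_j$ and $\mathbb E_{j-1}d_j=0$.

Let $V_j$ be $V$ with the term $\mathbf 1_{z_j}$ deleted. The triangle inequality gives $|V-V_j|\le a|z_j|$. Since $V_j$ does not involve $z_j$, we have $\mathbb E_jV_j=\mathbb E_{j-1}V_j$, and so

$$|d_j|=\bigl|\mathbb E_j[V-V_j]-\mathbb E_{j-1}[V-V_j]\bigr|\le a|z_j|+a\,\mathbb E_p|z|.$$

By Jensen's inequality and $p(z)\le\sqrt{p(z)}$, it follows that $\mathbb E_{j-1}e^{|d_j|}\le(\mathbb E_pe^{a|z|})^2\le S^2$.

For $0\le\tau\le1$ and real $y$, the power series of the exponential gives $e^{\tau y}\le1+\tau y+\tau^2e^{|y|}$. Thus $\mathbb E_{j-1}e^{\tau d_j}\le1+\tau^2S^2\le e^{\tau^2S^2}$. Applying this for $j=n,\dots,1$ in turn, we obtain

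$$\mathbb E\,e^{\tau(V-\mathbb EV)}\le e^{n\tau^2S^2}.$$

Choose $\tau=S^{-1}\sqrt{t/n}\le1$, so that the right side is $e^t$. By Markov's inequality, $\tau(V-\mathbb EV)\le2t$ with probability at least $1-e^{-t}$. On that event, (2) gives

$$V\le S\sqrt n+2S\sqrt{tn}\le3S\sqrt{tn}.$$

Divide by $an$, and note that $3S/a\le C$ by Proposition 1. ■

Proposition 2 and Lemma 1 together give the following bound.

**Theorem 1**
Assume (1), and let $n\ge2$ and $1\le t\le n$. With probability at least $1-e^{-t}$,

$$R_n(\mathcal F_n\cup\mathcal F'_n)\le Cs\log n\,\sqrt{t/n}.$$

### 5.2 Supervised Case

We now recover the original statements, with their numerical constants.

**Theorem 2** (Cohen and Smith 2012)
Assume (1). There are constants $\beta>0$ and $M$ with the following property. If $n>M$, $0<\delta<1$, $0<\epsilon<K_n$, and

$$n\ge\max\left\{\frac{128K_n^2}{\epsilon^2}\left(2N\log\frac{16eK_n}{\epsilon}+\log\frac{32}\delta\right),\ \frac{\log(4/\delta)+\log(1/\epsilon)}{\beta}\right\},$$

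then $R_n(\mathcal F_n)\le2\epsilon$ with probability at least $1-\delta$.

**Proof**
Take $\beta=1$, $M=\exp\sqrt{C/N}$, and $t=\log(32/\delta)>1$. Since $\epsilon<K_n$, the logarithm multiplying $2N$ is positive, so the hypothesis implies

$$\sqrt{t/n}\le\epsilon/K_n<1. \tag{3}$$

From $n>M$ we get $n\ge2$ and $Cs\log n\le K_n$. By Theorem 1, with probability at least $1-\delta$,

$$R_n(\mathcal F_n\cup\mathcal F'_n)\le K_n\sqrt{t/n}\le\epsilon. \tag{4}$$

■

### 5.3 Unsupervised Case

**Theorem 3** (Cohen and Smith 2012)
Assume (1). There are constants $\beta'>0$ and $M$ with the following property. If $n>M$, $0<\delta<1$, $0<\epsilon<K_n$, and

$$n\ge\max\left\{\frac{128K_n^2}{\epsilon^2}\left(2N\log\frac{32eK_n\Lambda(m)}{\epsilon}+\log\frac{32}\delta\right),\ \frac{\log(4/\delta)+\log(1/\epsilon)}{\beta'}\right\},$$

where $m=\log\frac{4K_n}{\epsilon(1-q)}\big/\log\frac1q$, then $R_n(\mathcal F'_n)\le2\epsilon$ with probability at least $1-\delta$.

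**Proof**
Take $\beta'=1$, and $M$ and $t$ as before. For the hypothesis to be defined, the integer $\Lambda(m)$ must be at least 1. The logarithm multiplying $2N$ is then positive again, so (3) holds, and (4) follows. ■

## 6. Hardness of Empirical Risk Minimization

Cohen and Smith also showed that an unsupervised empirical risk minimizer is hard to find. The decision problem is the following.

**Problem 1**
**Input:** A context-free grammar with at most two rules per nonterminal, strings $x_1,\dots,x_n$, a margin $\gamma\in[0,\frac12)$, and a threshold $\eta\in[0,1]$.
**Output:** Whether some $\theta\in\Theta(\gamma)$ satisfies $-\frac1n\sum_j\log h_\theta(x_j)\le-\log\eta$.

We simplify the reduction of Cohen and Smith (2010b, 2012). We keep their variable nonterminals and their string of repeated blocks $10$, but each clause now selects one literal instead of an assignment to three variables.

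**Theorem 4** (Cohen and Smith 2012)
Problem 1 is NP-hard, both on instances with $\gamma=0$ and on instances with $\gamma>0$.

**Proof**
We reduce from 3-SAT. Let the clauses be $\ell_{j1}\vee\ell_{j2}\vee\ell_{j3}$ for $1\le j\le J$, each with three distinct literals. Make each variable $Y$ a nonterminal, and encode literals by $w(Y)=Y\,0$ and $w(\bar Y)=1\,Y$. The grammar has start symbol $A_0$ and rules

$$A_0\to A_1\cdots A_J,\qquad A_j\to w(\ell_{j1})\mid B_j,\qquad B_j\to w(\ell_{j2})\mid w(\ell_{j3}),\qquad Y\to0\mid1.$$

Use the single string $x=(10)^J$, the threshold $\eta=3/4$, and either $\gamma=0$ or $\gamma=1/(12J)$.

Let $v(\ell)$ be the probability that $w(\ell)$ derives $10$. Then $v(Y)$ and $v(\bar Y)$ are the probabilities of $Y\to1$ and $Y\to0$, so they sum to 1. For $j\ge1$, the nonterminal $A_j$ derives only strings of length two. Hence $h_\theta(x)$ is a product of $J$ factors, the $j$th being a convex combination of $v(\ell_{j1})$, $v(\ell_{j2})$, and $v(\ell_{j3})$.

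If $h_\theta(x)\ge3/4$, then every clause contains a literal with $v(\ell)\ge3/4$. No two such literals are complementary, so making them all true satisfies the formula.

Conversely, take a satisfying assignment. Give probability $1-\gamma$ to the rule rewriting each variable as its value, and to the one or two rules leading from each $A_j$ to a chosen true literal. Then $h_\theta(x)\ge(1-\gamma)^{3J}\ge1-3J\gamma\ge3/4$. ■

## 7. Discussion

### 7.1 Comparison to the Original Bounds

For a fixed grammar, distribution, and confidence level, Theorem 1 bounds the deviation by $O(\log n/\sqrt n)$. The accuracy $\epsilon$ permitted by Theorems 2 and 3 is at least of order $\log^3n/\sqrt n$. The proofs also show that the term containing $\Lambda(m)$ and the second entry of each maximum can be dropped.

Avoiding truncation has a further benefit. The original argument incurs a failure probability of $n^{-\beta\log n}/\epsilon$ from truncation, and making this at most $\delta/2$ calls for a lower bound on $\log^2n$. The published statements place the corresponding bound only on $n$. Lemma 1 allows exponentially small failure probabilities, so it covers the whole range of $\delta$ in those statements.

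The rate $\log n/\sqrt n$ cannot be improved under (1). Take the grammar $A\to0A\mid1$, and let $p$ be uniform on the derivations of $1$ and $01$. Then (1) holds with $L=2$ and $r=q=1/2$. If the rule $A\to0A$ has probability $n^{-s}$, the losses of the two strings differ by $s\log n$. In either setting the deviation is then $(s\log n)\,|\tilde p_n(01)-\frac12|$, which has order $\log n/\sqrt n$ by the central limit theorem.

### 7.2 Limitations

Theorem 1 does not mention $N$, but the size of the grammar can still enter through $L$ and $q$, and $C$ may be large. The same is true of our value for the threshold $M$, which the original statements leave unspecified. We do not claim better numerical bounds at every sample size.

We also use the square on $\Lambda(k)$ in (1) in both settings. It is a hypothesis of both original theorems, although the original argument uses it only in the unsupervised case. If one assumed only an exponential tail for $|z|$, then $S$ could be infinite and our proof would not apply.

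### 7.3 Conclusion

The assumptions of Cohen and Smith are strong enough for the empirical distribution of derivations to converge at rate $n^{-1/2}$ in a length-weighted norm. Both sample complexity theorems follow, because the loss of a derivation and the loss of its yield are each at most $s\log n$ times the length of the derivation.
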